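# Exact Formulations for Sparse PCA with Smaller Optimality Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis (SPCA) seeks a direction of maximum variance that uses at most $k$ of $n$ features. Li and Xie gave two exact mixed-integer semidefinite programs (MISDPs) for SPCA and bounded the optimality gaps of their continuous relaxations by $\min\{k,n/k\}$, which can be as large as $n^{1/2}$. For every fixed $\epsilon>0$, we give an exact MISDP of polynomial size with gap $O(n^{5/18+\epsilon})$. This is also below the factor $n^{1/3}$ of the approximation algorithm of Chan, Papailiopoulos, and Rubinstein. We further give an arbitrarily accurate mixed-integer linear program (MILP) with gap $9\sqrt{\min\{k,d\}}$ on covariance matrices of rank $d$. The constraints of both formulations are independent of the data. Among polynomial-size linear relaxations with this property, the gap of the MILP is optimal up to a factor $O(\log^2 n)$.

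*Key words:* Sparse PCA, Mixed-Integer Programming, Semidefinite Programming, Optimality Gap

## 1. Introduction

We consider the problem

$$\text{(SPCA)}\qquad w^*:=\max_{x\in\mathbb R^n}\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\},\tag{1}$$

where $A$ is a nonzero $n\times n$ positive semidefinite matrix of rank $d$, $n\ge2$, and $k\in[n]$. An exact mixed-integer formulation of (1) gives an upper bound $\overline w$ when its binary variables are relaxed. It has *optimality gap* $\gamma$ if $\overline w\le\gamma w^*$ for every $A$.

Li and Xie [13] proved the gap $\min\{k,n/k\}$ for two exact MISDPs and posed the improvement of their gaps as a future direction. We obtain polynomially smaller gaps with new formulations. The matrix $A$ enters these formulations only through the objective, so no precomputed bound on $w^*$ is built into them.

### 1.1. Summary of Main Contributions and Organization

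(i) Section 2 introduces an exact MISDP of size $n^{O(\ell)}$ for each level $\ell$. Our main result, Theorem 2, shows that at a level depending only on $\epsilon$, its gap is
$$\min\big\{\sqrt k,\ \sqrt d,\ n/k,\ O(k^{1/8}n^{3/16+\epsilon})\big\}=O(n^{5/18+\epsilon}).$$

(ii) Section 3 proves Theorem 2 through a recursion on subspaces of tensor powers of $\mathbb R^d$.

(iii) Section 4 gives an MILP with gap $9\sqrt{\min\{k,d\}}$, and a nearly matching lower bound for linear relaxations.

Table 1 compares these results with earlier ones. Every entry is written as a factor of at least one.

**Table 1** Worst-case guarantees for SPCA (1)

| Method | Guarantee | Worst case over $k,d$ |
|---|---|---|
| MISDPs of [13] | $\min\{k,n/k\}$ | $n^{1/2}$ |
| Truncation algorithm [3] | $\min\{\sqrt k,n/k\}$ | $n^{1/3}$ |
| **MISDP (2)** | $\min\{\sqrt k,\sqrt d,n/k,O(k^{1/8}n^{3/16+\epsilon})\}$ | $O(n^{5/18+\epsilon})$ |
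| MILP of [13], up to an additive error | $\min\{k\frac{\sqrt d+1}2,\frac nk\sqrt d+(n-k)\frac{\sqrt d+1}2\}$ | $O(n^{3/2})$ |
| **MILP (9)** | $9\sqrt{\min\{k,d\}}$ | $9n^{1/2}$ |

### 1.2. Relevant Literature

*Exact Mixed-Integer Programs.* Exact MISDPs for SPCA were developed by Gally and Pfetsch [8], Bertsimas et al. [2], and Li and Xie [13]. The last is the closest work to ours. We strengthen the formulation of [8] with the matrix-valued version [9] of Lasserre's moment hierarchy [12]. That construction is standard, and our contribution is the analysis of its gap.

*Convex Relaxations.* The basic SDP relaxation is due to d'Aspremont et al. [5], and Del Pia and Zhou [6] round it with worst-case ratio $k$. Stronger relaxations were proposed by Kim et al. [11] and by Cifuentes and Li [4], who also prove a rank-dependent bound. Our analysis reweights pseudo-expectations by sums of squares, as in Barak et al. [1]. Our lower bound for linear programs combines the factorization argument of Yannakakis [16] with hypercontractivity. Fawzi [7] used the same combination for polyhedral approximations of the semidefinite cone.

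*Approximation Algorithms.* Chan et al. [3] obtain the factor $\min\{\sqrt k,n/k\}\le n^{1/3}$ by truncating columns and eigenvectors. To our knowledge, this is the best published factor in terms of $n$. Their estimate for the columns of $A$ underlies all our square-root bounds. Tang et al. [15] show that, under planted-clique hardness, the factor $\sqrt k$ is nearly optimal for the sparse spectral norm in a range of parameters. Hopkins and Tiegel [10] recently obtained polynomial improvements for the related $2\to q$ norm.

*Notation.* Let $\mathcal S^n$ denote the symmetric $n\times n$ matrices, $e_j$ the standard basis vectors, and $\|\cdot\|_F$ the Frobenius norm. A projector is an orthogonal projection matrix, and $\log$ has base two. Let
$$\overline Z:=\Big\{z\in[0,1]^n:\sum_jz_j\le k\Big\},\qquad Z:=\overline Z\cap\{0,1\}^n.$$
Write $A=C^\top C$, where $C\in\mathbb R^{d\times n}$ has columns $c_1,\dots,c_n$. For a tuple $J=(j_1,\dots,j_r)\in[n]^r$, let $c_J:=c_{j_1}\otimes\cdots\otimes c_{j_r}$. We abbreviate "sum of squares of polynomials" as SOS.

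## 2. Exact MISDP Formulation

### 2.1. An Equivalent MISDP Reformulation of SPCA

Let $\mathcal I_s$ be the collection of subsets of $[n]$ of size at most $s$, and fix a level $\ell\ge1$. For each $S\in\mathcal I_{2\ell}$, we introduce a variable $X_S\in\mathcal S^n$ that represents $(\prod_{j\in S}z_j)\,xx^\top$. Consider

$$
\begin{aligned}
\max_{z\in Z,\ \{X_S\}}\quad&\operatorname{tr}(AX_\emptyset)\\
\text{s.t.}\quad&(X_{S\cup S'})_{S,S'\in\mathcal I_\ell}\succeq0,\\
&\operatorname{tr}(X_\emptyset)=1,\qquad\operatorname{tr}(X_{\{j\}})=z_j&&\forall j\in[n],\\
&\textstyle\sum_{j\in[n]}X_{S\cup\{j\}}=kX_S&&\forall S\in\mathcal I_{2\ell-1},\\
&X_{S\cup\{j\}}e_j=X_Se_j&&\forall S\in\mathcal I_{2\ell-1},\ j\in[n].
\end{aligned}\tag{2}
$$

**Theorem 1.** *For every $\ell\ge1$, the optimal value of MISDP (2) is $w^*$.*

*Proof.* Given $x$ feasible to (1), let $z$ indicate a set of size exactly $k$ that contains its support. Then $X_S=(\prod_{j\in S}z_j)xx^\top$ is feasible to (2) and has the same value.

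Conversely, take a feasible solution of (2). If $z_j=0$, then $X_{\{j\}}$ is positive semidefinite with trace zero, so $X_\emptyset e_j=X_{\{j\}}e_j=0$. Thus $X_\emptyset$ is positive semidefinite, has trace one, and is supported on at most $k$ rows and columns. Its eigendecomposition gives $\operatorname{tr}(AX_\emptyset)\le w^*$. □

### 2.2. Theoretical Optimality Gap

Let $\overline w_\ell$ be the optimal value of (2) with $Z$ replaced by $\overline Z$.

**Theorem 2.** *Let $T\ge2$ be a power of two and let $\ell=T2^{T+1}$. Then*
$$w^*\le\overline w_\ell\le\min\Big\{\sqrt k,\ \sqrt d,\ \frac nk,\ (2^{12}n)^{1/T}(3k)^{1/8}n^{3/16}\Big\}\,w^*.\tag{3}$$
*In particular, $\overline w_\ell\le3^{1/8}(2^{12}n)^{1/T}\,n^{5/18}\,w^*$ for every $k$.*

*Proof.* See Section 3. □

We make three remarks about Theorem 2.

(a) Taking $T\ge1/\epsilon$ gives a polynomial-size formulation with gap $O(n^{5/18+\epsilon})$. It has only the $n$ binary variables $z$.

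(b) For $k=n^\kappa$ and large $T$, the bound is polynomially smaller than $\min\{\sqrt k,n/k\}$ whenever $1/2<\kappa<13/18$. At $k=n^{2/3}$, where that factor equals $n^{1/3}$, we obtain $O(n^{13/48+\epsilon})$.

(c) The valid inequalities of [13] can be imposed on $(z,X_\emptyset)$ without affecting either theorem.

## 3. Analysis of the Continuous Relaxation

From now on we scale $A$ so that $w^*=1$. Then $\sum_jz_jc_jc_j^\top\preceq I_d$ for every $z\in Z$. Since $\overline Z$ is the convex hull of $Z$,
$$\sum_{j\in[n]}z_jc_jc_j^\top\preceq I_d\qquad\forall z\in\overline Z.\tag{4}$$
In particular, $\|c_j\|_2\le1$ and $CC^\top\preceq(n/k)I_d$. The latter gives $\overline w_\ell\le n/k$.

The proof has three steps. We first reduce the objective to a moment of a polynomial matrix. We then define a cost for subspaces of $(\mathbb R^d)^{\otimes r}$ and control it under an operation that doubles $r$. Finally, we apply this operation $T$ times.

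### 3.1. From the Relaxation to a Pseudo-Expectation

Fix a feasible solution of the continuous relaxation, and let $y_1,\dots,y_n$ be indeterminates. Define a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2\ell$ by mapping each monomial with set of variables $S$ to $\operatorname{tr}(X_S)$. Within this degree range, (2) gives
$$\tilde{\mathbb E}[1]=1,\quad\tilde{\mathbb E}[f^2]\ge0,\quad\tilde{\mathbb E}[y_j^2f]=\tilde{\mathbb E}[y_jf],\quad\sum_j\tilde{\mathbb E}[y_jf]=k\,\tilde{\mathbb E}[f].$$
We apply $\tilde{\mathbb E}$ to matrices entrywise. Let $y_J:=y_{j_1}\cdots y_{j_r}$. For a projector $P$ on $(\mathbb R^d)^{\otimes r}$, define
$$M:=\sum_{j\in[n]}y_jc_jc_j^\top,\qquad Q_P:=\sum_{J\in[n]^r}y_J\,(Pc_J)\otimes c_J.$$

**Lemma 1.** *Let $\omega$ be SOS and let $r\ge1$. The following hold:*

*(i) If $s\ge1$ is a power of two and $2s\le\ell$, then $(\operatorname{tr}(AX_\emptyset))^{2s}\le\tilde{\mathbb E}[\operatorname{tr}(M^{2s})]$.*

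*(ii) If $\deg\omega+2r\le2\ell$, then $\tilde{\mathbb E}[\omega M^{\otimes r}]\preceq\tilde{\mathbb E}[\omega]I$.*

*(iii) If $\deg\omega+4\le2\ell$, then $\tilde{\mathbb E}[\omega\operatorname{tr}(M^2)]\le\min\{k,d\}\,\tilde{\mathbb E}[\omega]$.*

*(iv) If $\deg\omega+4r\le2\ell$ and $P$ has rank $m$, then $\tilde{\mathbb E}[\omega\|Q_P\|_2^2]\le\sqrt{mk^r}\,\tilde{\mathbb E}[\omega]$.*

*Proof.* See Appendix A.1. □

Part (i) with $s=1$ and Part (iii) give $\overline w_\ell\le\sqrt{\min\{k,d\}}$. The last term in (3) is at least $\sqrt k$ when $k\le n^{1/2}$, and at least $n/k$ when $k\ge n^{3/4}$. For the rest of this section we may therefore assume
$$n^{1/2}\le k\le n^{3/4},\qquad\text{so that}\qquad\eta:=k^2/n^{3/2}\le1.\tag{5}$$

Write $f\le_{\rm sos}g$ if $g-f$ is SOS. Such inequalities between SOS polynomials can be multiplied, because $gg'-ff'=(g-f)g'+f(g'-f')$. For an SOS polynomial $f$ and a power of two $p\ge1$ with $p\deg f\le2\ell$, let
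$$[f]_p:=(\tilde{\mathbb E}[f^p])^{1/p}.$$

**Lemma 2.** *Whenever the quantities involved are defined, $[\cdot]_p$ is monotone under $\le_{\rm sos}$, is subadditive, and satisfies $[f]_p\le[f]_{2p}$.*

*Proof.* See Appendix A.2. □

### 3.2. A Cost Function for Subspaces

Let $\mathcal R_1$ be the list of the $n+1$ matrices $I_d,\eta^{1/4}c_1,\dots,\eta^{1/4}c_n$. Let $\mathcal R_r$ be the list of their $(n+1)^r$ Kronecker products of length $r$. For a positive semidefinite matrix $H$ on $(\mathbb R^d)^{\otimes r}$, define the *cost*
$$\nu(H):=\sum_{R\in\mathcal R_r}\|R^\top HR\|_F^2.$$
The cost is homogeneous of degree two, and $0\preceq H\preceq H'$ implies $\nu(H)\le\nu(H')$. The term $R=I$ shows that a nonzero projector has cost at least one.

For a projector $P$ on $(\mathbb R^d)^{\otimes r}$, define
$$K_P:=\sum_{R\in\mathcal R_r}(PRR^\top P)^2,\qquad\Omega_P:=\sum_{J\in[n]^r}(Pc_Jc_J^\top P)\otimes(c_Jc_J^\top).$$
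Note that $\operatorname{tr}(K_P)=\nu(P)$ and that $\Omega_P$ acts on $(\mathbb R^d)^{\otimes2r}$. The next lemma bounds the cost of doubling.

**Lemma 3.** *Under (5), every projector $P$ on $(\mathbb R^d)^{\otimes r}$ satisfies $\nu(\Omega_P)\le(3/\eta)^r\|K_P\|_F^2$.*

*Proof.* See Appendix A.3. □

To return from $\|K_P\|_F$ to the cost, we split the subspace according to the spectrum of $K_P$.

**Lemma 4.** *Every nonzero projector $\Pi$ on $(\mathbb R^d)^{\otimes r}$ is a sum of at most $2r\log n$ nonzero projectors $P$, each satisfying*
$$\operatorname{rank}(P)\,\|K_P\|_F^2\le\nu(\Pi)^2.$$

*Proof.* Choose an orthonormal basis of the range of $\Pi$ that consists of eigenvectors of $K_\Pi$, ordered by decreasing eigenvalue. For $i\ge0$, let $P_i$ project onto the basis vectors with indices in $[2^i,2^{i+1})$. At most $1+r\log d\le2r\log n$ of these projectors are nonzero.

Since $\operatorname{tr}(K_\Pi)=\nu(\Pi)$, the eigenvalues in the $i$-th group are at most $2^{-i}\nu(\Pi)$. Using $P_i\preceq\Pi$, we get
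$$K_{P_i}\preceq\sum_RP_iRR^\top\Pi RR^\top P_i=P_iK_\Pi P_i\preceq2^{-i}\nu(\Pi)P_i.$$
The claim follows because $\operatorname{rank}(P_i)\le2^i$. □

### 3.3. The Doubling Recursion

Fix a unit vector $v\in\mathbb R^d$. For $t=0,\dots,T$, define the polynomial vector
$$u_t:=\bigotimes_{b\in\{0,1\}^t}M^{T-|b|}v\ \in(\mathbb R^d)^{\otimes2^t},$$
where $|b|$ counts the ones in $b$ and the factors are in lexicographic order. For $t<T$, let $u_t^-$ be obtained from $u_t$ by lowering every exponent by one. Then
$$u_{t+1}=u_t\otimes u_t^-,\qquad M^{\otimes2^t}u_t^-=u_t.\tag{6}$$
For $H\succeq0$ on $(\mathbb R^d)^{\otimes2^t}$, the polynomial $u_t^\top Hu_t$ is SOS of degree at most $T2^{t+1}$. We can therefore define
$$\sigma_t(H):=[u_t^\top Hu_t]_{2^{T-t}},\qquad\theta_t:=\sup_{\Pi}\frac{\sigma_t(\Pi)}{\nu(\Pi)^{1/4}},$$
where $\Pi$ ranges over the nonzero projectors on $(\mathbb R^d)^{\otimes2^t}$. By Lemma 2, $\sigma_t$ is monotone and subadditive. In particular, $\theta_t\le\sigma_t(I)<\infty$.

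**Proposition 1.** *Let $\Lambda:=(3kn^{3/2})^{1/4}$. For $0\le t<T$ and $r=2^t$,*
$$\theta_t^2\le40\,r^2(\log n)^2\,\Lambda^r\,\theta_{t+1}.$$

*Proof.* Fix a nonzero projector $\Pi$ on $(\mathbb R^d)^{\otimes r}$. Let $P$ be one of its summands from Lemma 4, and let $m$ be the rank of $P$. Write $\Omega=\Omega_P$ and $Q=Q_P$, and set
$$\tau:=\sqrt{m/k^r},\qquad F:=\Omega(\Omega+\tau I)^{-1}.$$
Then $0\preceq F\preceq I$ and $F\preceq\Omega/\tau$. We proceed in three steps.

**Step 1.** We show that
$$\sigma_t(P)^2\le2\sqrt{mk^r}\,\sigma_{t+1}(F).\tag{7}$$
By (6),
$$Q^\top u_{t+1}=u_t^\top PM^{\otimes r}u_t^-=u_t^\top Pu_t.$$
Let $\Phi$ be the matrix with columns $(Pc_J)\otimes c_J$. Then $\Omega=\Phi\Phi^\top$ and $Q=\Phi y^{\otimes r}$, so $Q$ lies in the range of $F$. Let $\dagger$ denote the pseudoinverse. Since $\Phi^\top\Omega^\dagger\Phi$ is a projector,
$$Q^\top F^\dagger Q=\|Q\|_2^2+\tau Q^\top\Omega^\dagger Q\ \le_{\rm sos}\ h:=\|Q\|_2^2+\tau\sum_Jy_J^2.$$
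Lagrange's identity for the vectors $(F^\dagger)^{1/2}Q$ and $F^{1/2}u_{t+1}$ now gives
$$(u_t^\top Pu_t)^2\le_{\rm sos}h\cdot u_{t+1}^\top Fu_{t+1}.$$
Raise this inequality to the power $p=2^{T-t-1}$ and apply $\tilde{\mathbb E}$. By Lemma 1(iv) and the choice of $\tau$, every SOS polynomial $\omega$ with $\deg\omega+4r\le2\ell$ satisfies
$$\tilde{\mathbb E}[\omega h]\le\big(\sqrt{mk^r}+\tau k^r\big)\tilde{\mathbb E}[\omega]=2\s\sqrt{mk^r}\,\tilde{\mathbb E}[\omega].$$
We use this to remove the $p$ factors $h$ one at a time. The weights involved have degree at most $\ell+2^T$, and $\ell+2^T+4r\le2\ell$. Taking $p$-th roots proves (7).

**Step 2.** We show that
$$\sigma_{t+1}(F)\le5\,\theta_{t+1}\,\nu(F)^{1/4}.\tag{8}$$
For $i\ge0$, let $E_i$ be the spectral projector of $F$ for the interval $(2^{-i-1},2^{-i}]$. Only finitely many of these are nonzero. We have $F\preceq\sum_i2^{-i}E_i$ and $\nu(E_i)\le4^{i+1}\nu(F)$. Hence
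$$\sigma_{t+1}(F)\le\theta_{t+1}\nu(F)^{1/4}\sum_{i\ge0}2^{-i}2^{(i+1)/2},$$
and the sum is less than $5$.

**Step 3.** Lemmas 3 and 4 give
$$\nu(F)\le\frac{\nu(\Omega)}{\tau^2}\le\frac{k^r}{m}\Big(\frac3\eta\Big)^r\frac{\nu(\Pi)^2}{m}.$$
When we substitute this into (7) and (8), the rank $m$ cancels:
$$\sigma_t(P)^2\le10\Big(\frac{3k^3}{\eta}\Big)^{r/4}\theta_{t+1}\nu(\Pi)^{1/2}=10\,\Lambda^r\theta_{t+1}\nu(\Pi)^{1/2}.$$
Subadditivity over the at most $2r\log n$ summands of $\Pi$ completes the proof. □

*Proof of Theorem 2.* The lower bound in (3) follows from Theorem 1. It remains to prove the last upper bound under (5). Let
$$g:=\|M^Tv\|_2^2,\qquad G:=[g]_{2^T}=\sigma_0(I_d).$$
Since $\nu(I_d)=d+\eta\sum_j\|c_j\|_2^4\le2n$, we have $G\le(2n)^{1/4}\theta_0$.

To bound $\theta_T$, consider the commuting symmetric matrices $M_1=M\otimes I$ and $M_2=I\otimes M$. For $i+j=T$,
$$
\begin{aligned}
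g-\|M^iv\|_2^2\|M^jv\|_2^2&=\tfrac12(v\otimes v)^\top(M_1^{2i}-M_2^{2i})(M_1^{2j}-M_2^{2j})(v\otimes v)\\
&=\tfrac12\sum_{a=0}^{i-1}\sum_{a'=0}^{j-1}\big\|(M_1^2-M_2^2)M_1^{a+a'}M_2^{T-2-a-a'}(v\otimes v)\big\|_2^2,
\end{aligned}
$$
which is SOS. Pairing each $b\in\{0,1\}^T$ with its complement gives $\|u_T\|_2^2\le_{\rm sos}g^{2^{T-1}}$. By Lemma 2,
$$\theta_T\le\tilde{\mathbb E}[\|u_T\|_2^2]\le G^{2^{T-1}}.$$

Now iterate Proposition 1. Because $\sum_{t\ge0}2^{-t-1}=\sum_{t\ge0}t2^{-t-1}=1$,
$$\theta_0\le\theta_T^{2^{-T}}\Lambda^{T/2}\prod_{t=0}^{T-1}\big(40\cdot4^t(\log n)^2\big)^{2^{-t-1}}\le160(\log n)^2\Lambda^{T/2}\sqrt G.$$
Together with $G\le(2n)^{1/4}\theta_0$, this yields
$$\tilde{\mathbb E}[g]\le G\le160^2\sqrt{2n}\,(\log n)^4\Lambda^T.$$
Sum this inequality over an orthonormal basis of vectors $v$, and use $d\le n$ and $(\log n)^4\le400\sqrt n$. We obtain
$$\tilde{\mathbb E}[\operatorname{tr}(M^{2T})]\le2^{24}n^2\Lambda^T.$$
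Lemma 1(i) then gives $\operatorname{tr}(AX_\emptyset)\le(2^{12}n)^{1/T}\Lambda^{1/2}$, which proves (3).

The final claim of the theorem follows from
$$\min\{k^{1/8}n^{3/16},\ n/k\}\le(k^{1/8}n^{3/16})^{8/9}(n/k)^{1/9}=n^{5/18}.\qquad\square$$

## 4. An MILP Formulation with a Nearly Optimal Gap

### 4.1. An MILP Formulation for SPCA

Fix $\epsilon\in(0,1)$, and let
$$m:=\lceil\log(2\sqrt k/\epsilon)\rceil,\qquad\mathcal T:=\{2^{-i}:i=0,1,\dots,\lceil\log k\rceil\}.$$
Write $x_i=-1+2^{-m}\sum_{l=0}^{m+1}2^l\alpha_{il}$ with binary variables $\alpha_{il}$. A product $\alpha\alpha'$ of two binary variables is the unique $\xi$ with $\max\{0,\alpha+\alpha'-1\}\le\xi\le\min\{\alpha,\alpha'\}$. Hence a system $\mathcal L$ of $O(n^2m^2)$ linear constraints enforces $X=xx^\top$ whenever $\alpha$ is binary. We add valid inequalities in continuous variables $a\in\mathbb R^n_+$ and $Y,W\in\mathbb R_+^{n\times n}$:

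$$
\begin{aligned}
\max\quad&\operatorname{tr}(AX)\\
\text{s.t.}\quad&\mathcal L,\quad\alpha\text{ binary},\quad z\in Z,\quad\operatorname{tr}(X)\le1,\\
&X_{ii}\ge0,\quad|x_i|\le z_i,\quad\textstyle\sum_jY_{ij}\le a_i,\quad\sum_jW_{ij}\le ka_i&&\forall i,\\
&W_{ij}\le a_i,\quad2t|X_{ij}|\le Y_{ij}+t^2W_{ij}&&\forall i,j,\ t\in\mathcal T,\\
&2ta_i\le X_{ii}+t^2z_i&&\forall i,\ t\in\mathcal T.
\end{aligned}\tag{9}
$$

**Theorem 3.** *The optimal value of MILP (9) lies in $[(1-\epsilon)w^*,w^*]$. When all its binary variables are relaxed, its value is at most $9\sqrt{\min\{k,d\}}\,w^*$.*

*Proof.* See Appendix A.4. □

The MILP gap of [13] in Table 1 is proved with only $z$ relaxed. In Theorem 3, the relaxation is a linear program.

### 4.2. A Lower Bound for Linear Relaxations

Let $s$ be the largest power of four that does not exceed $\min\{k,d\}$. The feasible matrices of (9) include $xx^\top$ for every
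$$x\in\{\pm s^{-1/2}\}^s\times\{0\}^{n-s}.\tag{10}$$
This property alone forces a gap of nearly $\sqrt s$.

**Theorem 4.** *Let $\mathcal P\subseteq\mathcal S^n$ be an affine image of a polyhedron described by $N$ inequalities and any number of equations. Suppose that $\mathcal P$ contains $xx^\top$ for all $x$ in (10). Suppose also that $\sup_{X\in\mathcal P}\operatorname{tr}(AX)\le\gamma w^*$ for every $A\succeq0$ of rank at most $d$. Then*
$$\gamma\ge\frac{s-1}{2\mathrm e\,L^2\sqrt s},\qquad\text{where }L:=\max\{2,\ln(N+1)\}.$$

*Proof.* See Appendix A.5. □

For $N=n^{O(1)}$, Theorems 3 and 4 match up to a factor $O(\log^2n)$. At $k=d=n^{2/3}$, for example, such linear relaxations have gap $\Omega(n^{1/3}/\log^2n)$, whereas MISDP (2) has gap $O(n^{13/48+\epsilon})$.

## 5. Conclusion

We have given exact polynomial-size MISDPs for SPCA with optimality gap $O(n^{5/18+\epsilon})$. We have also determined, up to logarithmic factors, the best gap of polynomial-size linear relaxations with data-independent constraints.

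We do not claim that the exponent $5/18$ is optimal. The level required in Theorem 2 is too large for direct computation, and the proof bounds the relaxation value without providing a rounding procedure. Reducing the exponent or the level would be a natural next step.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

**Part (i).** Let $\mathbf X[\cdot]$ be the linear map that sends a monomial with set of variables $S$ to $X_S$. For an $n\times n$ polynomial matrix $H$, define
$$\langle H\rangle:=\sum_{i,j}(\mathbf X[H_{ij}])_{ij}.$$
Then $\langle fI_n\rangle=\tilde{\mathbb E}[f]$. The semidefinite constraint in (2) says that $\langle pp^\top\rangle\ge0$ for every polynomial vector $p$ of degree at most $\ell$.

Let $D:=\operatorname{Diag}(y)A\operatorname{Diag}(y)$. The last constraint of (2) and symmetry give $(X_{\{i,j\}})_{ij}=(X_\emptyset)_{ij}$. Hence $\langle D\rangle=\operatorname{tr}(AX_\emptyset)$.

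For $i\le s$, we have $\langle(D^i-\lambda I)^2\rangle\ge0$ for every real $\lambda$, so $\langle D^i\rangle^2\le\langle D^{2i}\rangle$. It follows that $\langle D\rangle^{2s}\le\langle D^{2s}\rangle$. Next, apply the identity
$$\|p\|_2^2I_n-pp^\top=\sum_{i<j}(p_ie_j-p_je_i)(p_ie_j-p_je_i)^\top$$
to each column $p$ of $D^s$. This gives $\langle D^{2s}\rangle\le\tilde{\mathbb E}[\operatorname{tr}(D^{2s})]$. Finally,
$$\operatorname{tr}(D^{2s})=\operatorname{tr}\big((C\operatorname{Diag}(y)^2C^\top)^{2s}\big),$$
and $y_j^2$ can be replaced by $y_j$ under $\tilde{\mathbb E}$.

**Part (ii).** Let $\pi_j:=\tilde{\mathbb E}[\omega y_j]=\tilde{\mathbb E}[\omega y_j^2]\ge0$. We also have
$$\tilde{\mathbb E}[\omega]-\pi_j=\tilde{\mathbb E}[\omega(1-y_j)^2]\ge0,\qquad\sum_j\pi_j=k\,\tilde{\mathbb E}[\omega].$$
Thus $\pi\in\tilde{\mathbb E}[\omega]\,\overline Z$, and (4) proves the case $r=1$. For $r>1$, induction with the weights $\omega y_j^2$ gives
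$$\tilde{\mathbb E}[\omega M^{\otimes r}]=\sum_jc_jc_j^\top\otimes\tilde{\mathbb E}[\omega y_j^2M^{\otimes(r-1)}]\preceq\sum_j\pi_jc_jc_j^\top\otimes I\preceq\tilde{\mathbb E}[\omega]I.$$

**Part (iii).** By Part (ii),
$$\tilde{\mathbb E}[\omega\operatorname{tr}(M^2)]=\sum_jc_j^\top\tilde{\mathbb E}[\omega y_j^2M]c_j\le\sum_j\pi_j\|c_j\|_2^2.$$
The last sum is at most $k\,\tilde{\mathbb E}[\omega]$ because $\|c_j\|_2\le1$. It is at most $d\,\tilde{\mathbb E}[\omega]$ by taking traces in (4).

**Part (iv).** Let $\pi_{JJ'}:=\tilde{\mathbb E}[\omega y_Jy_{J'}]=\tilde{\mathbb E}[\omega y_J^2y_{J'}^2]\ge0$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\tilde{\mathbb E}[\omega\|Q_P\|_2^2]&=\sum_{J,J'}\pi_{JJ'}(c_J^\top Pc_{J'})(c_J^\top c_{J'})\\
&\le\Big(\sum_{J,J'}\pi_{JJ'}(c_J^\top Pc_{J'})^2\Big)^{1/2}\Big(\sum_{J,J'}\pi_{JJ'}(c_J^\top c_{J'})^2\Big)^{1/2}.
\end{aligned}
$$
The first sum on the last line equals $\operatorname{vec}(P)^\top\tilde{\mathbb E}[\omega M^{\otimes2r}]\operatorname{vec}(P)$. By Part (ii), it is at most $m\,\tilde{\mathbb E}[\omega]$. The second sum equals $\tilde{\mathbb E}[\omega(\operatorname{tr}(M^2))^r]$. Since $\operatorname{tr}(M^2)$ is SOS, $r$ applications of Part (iii) bound it by $k^r\tilde{\mathbb E}[\omega]$. □

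### A.2 Proof of Lemma 2

If $f$ is SOS and $f\le_{\rm sos}g$, then $f^p\le_{\rm sos}g^p$. This proves monotonicity. The inequality $[f]_p\le[f]_{2p}$ is the Cauchy–Schwarz inequality for $\tilde{\mathbb E}$.

For SOS polynomials $g_i$ and probability weights $\lambda_i$, we have $(\sum_i\lambda_ig_i)^2\le_{\rm sos}\sum_i\lambda_ig_i^2$. Repeated squaring gives $(\sum_i\lambda_ig_i)^p\le_{\rm sos}\sum_i\lambda_ig_i^p$. Given SOS polynomials $f_i$ and numbers $a_i>[f_i]_p$, take $g_i=f_i/a_i$ and $\lambda_i=a_i/\sum_ja_j$. Applying $\tilde{\mathbb E}$ yields $[\sum_if_i]_p\le\sum_ia_i$. Letting $a_i$ decrease to $[f_i]_p$ proves subadditivity. □

### A.3 Proof of Lemma 3

Write each element of $\mathcal R_{2r}$ as $R\otimes R'$ with $R,R'\in\mathcal R_r$, and set $H_R:=PRR^\top P$. Let $B$ be the matrix with entries $B_{jj'}=A_{jj'}^2$. Then
$$\sum_{R'\in\mathcal R_1}(c_j^\top R'R'^\top c_{j'})^2=(B+\eta B^2)_{jj'}.$$
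Expanding the Frobenius norms in $\nu(\Omega_P)$ and summing over $R'$ gives
$$\nu(\Omega_P)=\sum_{R\in\mathcal R_r}\ \sum_{J,J'\in[n]^r}(c_J^\top H_Rc_{J'})^2\prod_{i=1}^r(B+\eta B^2)_{j_ij_i'}.\tag{11}$$

**Step 1.** We bound the entries of $B+\eta B^2$. By (4), any $k$ entries in a row of $B$ sum to at most one. Hence each row sums to at most $n/k$ and has fewer than $k$ entries exceeding $1/k$.

Let $\widehat B$ retain the entries of $B$ that exceed $1/k$ and be zero elsewhere. It is symmetric with row sums at most one, and $B_{jj'}\le1/k+\widehat B_{jj'}$. Applying this bound to the two factors of $B^2$ in turn gives
$$(B^2)_{jj'}\le\frac n{k^2}+(\widehat BB)_{jj'}\le\frac n{k^2}+\frac1k+(\widehat B^2)_{jj'}.$$
By (5), each of $1/k$, $\eta n/k^2$, and $\eta/k$ is at most $n^{-1/2}$. Therefore
$$(B+\eta B^2)_{jj'}\le\frac3{\sqrt n}+E_{jj'},\qquad E:=\widehat B+\eta\widehat B^2.\tag{12}$$
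The matrix $E$ is symmetric and nonnegative, with row sums at most two.

**Step 2.** Fix $H=H_R\succeq0$. Substitute (12) into (11) and expand the product. Let $V\subseteq[r]$ be the set of positions at which $E$ is chosen.

For $J\in[n]^V$, let $L_J$ be the Kronecker product with $c_{j_i}$ at each position $i\in V$ and $I_d$ elsewhere. Since $CC^\top\preceq(n/k)I_d$, summing over the indices outside $V$ bounds the contribution of $V$ by
$$\Big(\frac3{\sqrt n}\cdot\frac{n^2}{k^2}\Big)^{r-|V|}\sum_{J,J'\in[n]^V}\|L_J^\top HL_{J'}\|_F^2\prod_{i\in V}E_{j_ij_i'}.$$
The quantity in parentheses is $3/\eta$. Because $H\succeq0$,
$$
\begin{aligned}
\|L_J^\top HL_{J'}\|_F^2&=\operatorname{tr}\big((H^{1/2}L_JL_J^\top H^{1/2})(H^{1/2}L_{J'}L_{J'}^\top H^{1/2})\big)\\
&\le\tfrac12\big(\|L_J^\top HL_J\|_F^2+\|L_{J'}^\top HL_{J'}\|_F^2\big).
\end{aligned}
$$
Using the row sums of $E$, we conclude that the inner sum in (11) is at most
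$$\sum_{V\subseteq[r]}(3/\eta)^{r-|V|}\,2^{|V|}\sum_{J\in[n]^V}\|L_J^\top HL_J\|_F^2\le(3/\eta)^r\nu(H).$$
The last inequality holds because $\nu(H)=\sum_V\eta^{|V|}\sum_{J\in[n]^V}\|L_J^\top HL_J\|_F^2$.

**Step 3.** Finally,
$$\sum_R\nu(H_R)=\sum_{R,R'}\operatorname{tr}\big((H_RH_{R'})^2\big)\le\sum_{R,R'}\operatorname{tr}(H_R^2H_{R'}^2)=\|K_P\|_F^2.$$
Together with Step 2, this proves the lemma. □

### A.4 Proof of Theorem 3

Recall that $w^*=1$.

**Accuracy.** Every feasible solution has $X=xx^\top$ with $\|x\|_2\le1$ and $\|x\|_0\le k$, so its value is at most one.

Conversely, every such $x$ with entries in $2^{-m}\mathbb Z$ is feasible. Indeed, let $z$ indicate its support and set
$$a_i=|x_i|,\qquad Y_{ij}=a_ix_j^2,\qquad W_{ij}=a_iz_j.$$
The constraints that involve $t$ then follow from $2t|x_j|\le x_j^2+t^2z_j$, and the others are immediate.

Now round an optimal solution $x^*$ of (1) toward zero to obtain such an $x$. The difference $x^*-x$ is $k$-sparse and has norm at most $\epsilon/2$. Hence $\|Cx\|_2\ge1-\epsilon/2$, and $x^\top Ax\ge1-\epsilon$.

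**Gap.** We first record an elementary bound. Suppose that nonnegative numbers $u_j,p_j,q_j,\rho$ and $b_j\in[0,1]$ satisfy
$$2tu_j\le p_j+t^2q_j\quad(t\in\mathcal T),\qquad\sum_jp_j\le\rho,\qquad\sum_jq_j\le k\rho,\qquad\sum_jb_j^2q_j\le\rho.$$
Let $t_j$ be the smallest element of $\mathcal T$ with $t_j\ge b_j$. Then $t_j^2\le4b_j^2+1/k$, so
$$\sum_jb_ju_j\le\tfrac12\sum_j(p_j+t_j^2q_j)\le3\rho.\tag{13}$$

Take any feasible solution of the relaxation. For a row $i$ with $A_{ii}>0$, apply (13) with
$$(u_j,p_j,q_j,b_j,\rho)=\big(|X_{ij}|,\ Y_{ij},\ W_{ij},\ |A_{ij}|/\sqrt{A_{ii}},\ a_i\big).$$
The last hypothesis follows from (4), because the $i$-th row of $W$ lies in $a_i\overline Z$. Rows with $A_{ii}=0$ vanish. Summing over the rows gives
$$\operatorname{tr}(AX)\le3\sum_ia_i\sqrt{A_{ii}}.$$
Let $\mu=\min\{k,d\}$. By (4), $\sum_iz_iA_{ii}\le\mu$. A second application of (13), with
$$(u_i,p_i,q_i,b_i,\rho)=\big(a_i,\ X_{ii},\ z_i,\ \sqrt{A_{ii}/\mu},\ 1\big),$$
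gives $\sum_ia_i\sqrt{A_{ii}}\le3\sqrt\mu$. Thus $\operatorname{tr}(AX)\le9\sqrt\mu$. □

### A.5 Proof of Theorem 4

Let $H$ be the symmetric Sylvester–Hadamard matrix of order $s$. For $y\in\{\pm1\}^s$, let
$$A_y:=\operatorname{Diag}(y)\,(I_s+H/\sqrt s)\operatorname{Diag}(y).$$
After padding with zeros, $A_y$ is positive semidefinite, has rank at most $d$, and has $w^*\le2$. Hence $\operatorname{tr}(A_yX)\le2\gamma$ is valid for $\mathcal P$.

Fix a preimage in the polyhedron for each matrix arising from (10). By Farkas' lemma, there are nonnegative functions $p_l,q_l$ on $\{\pm1\}^s$ such that
$$2\gamma-\frac{x^\top A_yx}{s}=\sum_{l=0}^Np_l(x)q_l(y)\qquad\forall x,y\in\{\pm1\}^s.\tag{14}$$
Here $p_0=1$, the other $p_l$ are the slacks of the inequalities, and the $q_l$ are the multipliers.

The left side of (14) is at most $2\gamma$. Taking expectations and norms under the uniform distribution, we get
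$$\|p_l\|_\infty\|q_l\|_\infty\le2\gamma\quad\text{for every }l,\qquad\sum_l\mathbb E[p_l]\,\mathbb E[q_l]\le2\gamma.$$

Let $\widehat f_{ij}$ be the Fourier coefficient of $x_ix_j$ in a function $f$. The hypercontractive inequality [14, Chapter 9] implies that $(\sum_{i<j}\widehat f_{ij}^{\,2})^{1/2}\le(L-1)\|f\|_{L/(L-1)}$ for $L\ge2$. For $f\ge0$, the right side is at most $L\|f\|_\infty^{1/L}(\mathbb E[f])^{1-1/L}$.

For $i<j$, the coefficient of $x_ix_jy_iy_j$ on the left side of (14) has absolute value $2s^{-3/2}$. Summing these absolute values and applying the Cauchy–Schwarz and Hölder inequalities gives
$$
\begin{aligned}
\frac{s-1}{\sqrt s}&\le\sum_{l}\sum_{i<j}\big|(\widehat p_l)_{ij}(\widehat q_l)_{ij}\big|\le L^2(2\gamma)^{1/L}\sum_l\big(\mathbb E[p_l]\,\mathbb E[q_l]\big)^{1-1/L}\\
&\le2\gamma L^2(N+1)^{1/L}\le2\mathrm e\,\gamma L^2.\qquad\square
\end{aligned}
$$
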